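\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vDC}{v_{\mathrm{DC}}}
\newcommand{\vE}{v_{\mathcal{E}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\begin{document}

\title{Interlacing Separates the Optimal D.C. Bound from\\
the Reciprocal of the Lov\'asz Theta Number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Ao and Xia (arXiv:2611.29895): the
optimal difference-of-convex (D.C.) bound for the Motzkin--Straus program
of a graph never exceeds $1/\vartheta$, and is smaller whenever the
Lov\'asz number $\vartheta$ exceeds the stability number. Eigenvalue
interlacing shows that, when the D.C. bound is positive, $\vartheta$ is at
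most a partial sum of a geometric series converging to its reciprocal.
Both assertions follow, with an explicit gap.
\end{abstract}

\section{Introduction}\label{sec:intro}

A standard quadratic program minimizes the quadratic form of a symmetric
matrix $Q\in\R^{n\times n}$ over the simplex:
\[
  v_{\mathrm{QPS}}(Q)=\min_{x\in\Delta}x^TQx,\qquad
  \Delta=\Bigl\{x\in\R^n:\ x\geq0,\ \sum_i x_i=1\Bigr\}.
\]
Throughout, $G=(V,\mathcal E)$ is a simple graph on $V=\{1,\ldots,n\}$
with $n\geq1$, and $Q=I+A$, where $A$ is the adjacency matrix of $G$.
Motzkin and Straus~\cite{MS} proved that this program determines the
stability number $\alpha(G)$:
\begin{equation}\label{eq:ms}
  \min_{x\in\Delta}x^TQx=\frac1{\alpha(G)}.
\end{equation}

\textbf{Some notation.}
For symmetric matrices, $M\bullet N=\tr(MN)$, and $M\preceq N$ means that
$N-M$ is positive semidefinite. In that case $P\bullet M\leq P\bullet N$
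for every $P\succeq0$. We write $E$ for the all-ones matrix, $\Diag(u)$
for the diagonal matrix with diagonal $u$, and $\lambda_{\max}$ for the
largest eigenvalue.

The theta number of Lov\'asz~\cite{Lov},
\[
  \vartheta(G)=\max\{E\bullet X:\ X\succeq0,\ \tr X=1,\
  X_{ij}=0\text{ for }\{i,j\}\in\mathcal E\},
\]
satisfies $\vartheta(G)\geq\alpha(G)$. We use its classical eigenvalue form
(see \cite{Lov} and \cite[Definition~1]{BLS}):
\begin{equation}\label{eq:theta}
  \vartheta(G)=\max\{\lambda_{\max}(B):\ B\succeq0,\
  B_{ii}=1\text{ for }i\in V,\ B_{ij}=0\text{ for }\{i,j\}\in\mathcal E\}.
\end{equation}
The two forms agree because the feasible matrices $X$ are exactly the
products $\Diag(u)B\Diag(u)$ with $B$ feasible in \eqref{eq:theta} and
$\|u\|=1$, and then $E\bullet X=u^TBu$.

A D.C. decomposition is an expression $Q=S-T$ with $S,T\succeq0$. To each
one, Bomze~\cite{Bom} attached the lower bound
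\[
  v(S,T)=\min_{x\in\Delta}x^TSx-\max_iT_{ii}
\]
on the minimum in \eqref{eq:ms}. The optimal D.C. bound is therefore a real
number satisfying
\begin{equation}\label{eq:dc}
  \vDC(G):=\sup\{v(S,T):\ Q=S-T,\ S,T\succeq0\}\leq\frac1{\alpha(G)}.
\end{equation}
Anstreicher and Burer~\cite{AB} expressed $\vDC(G)$ as the value of a
semidefinite program. They also showed that
\[
  \vE(G):=\min\{Q\bullet X:\ X\succeq0,\ E\bullet X=1,\
  X_{ij}\geq0\text{ for }\{i,j\}\in\mathcal E\}=\frac1{\vartheta(G)},
\]
and left open whether $\vDC(G)$ can exceed this value.

Ao and Xia~\cite{AX} answered the question by proving
\begin{equation}\label{eq:dominance}
  \vDC(G)\leq\vE(G)=\frac1{\vartheta(G)},
\end{equation}
together with the strict form
\begin{equation}\label{eq:strict}
  \vartheta(G)>\alpha(G)\quad\Longrightarrow\quad
  \vDC(G)<\frac1{\vartheta(G)}.
\end{equation}
For \eqref{eq:dominance}, they derive optimality conditions for a
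theta-optimal matrix and deduce that a multiple of it is feasible in the
program of~\cite{AB}. Most of their work goes into \eqref{eq:strict}. They
choose an optimal matrix of minimum support, determine the kernel of its
slack matrix, and find an induced three-vertex path in the support by a
clique cover argument. They then perturb along that path, with a step
length given by a pseudoinverse.

In this note, both \eqref{eq:dominance} and \eqref{eq:strict} come from the
single inequality
\[
  \vartheta(G)\leq\alpha(G)\,(1+\rho+\cdots+\rho^{n-1}),
  \qquad \rho=1-\alpha(G)\vDC(G).
\]
When $\vDC(G)>0$, the corresponding infinite series has sum $1/\vDC(G)$,
so the omitted tail separates the two bounds. The proof starts from the
definition \eqref{eq:dc} and does not use the semidefinite formulation of
$\vDC(G)$. It involves no choice of support, no induced path and no
perturbation.

Besides \eqref{eq:ms} and \eqref{eq:theta}, we need only Cauchy's
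interlacing theorem~\cite[Section~4.3]{HJ}, in the following form. If $M'$
arises from a symmetric matrix $M$ of order at least two by deleting the
last row and column, then $\lambda_{\max}(M')$ lies between the two largest
eigenvalues of $M$, counted with multiplicity. The idea of applying
\eqref{eq:ms} to an eigenvector goes back to Wilf~\cite{Wilf}, and
Nikiforov~\cite{Nik} applied it to the squared entries, as we do.

\section{Dominance and strictness}\label{sec:main}

We begin with \eqref{eq:dominance}, where the computation takes its
plainest form. Write $\alpha=\alpha(G)$ and $\vartheta=\vartheta(G)$, and
fix any matrix $B$ that is optimal in \eqref{eq:theta}. To a unit vector
$u\in\R^n$ we associate
\begin{equation}\label{eq:xZ}
  x=(u_1^2,\ldots,u_n^2)^T\in\Delta,\qquad Z=\Diag(u)\,B\,\Diag(u).
\end{equation}
Every D.C. decomposition $Q=S-T$ then satisfies
\begin{equation}\label{eq:facts}
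  S\bullet Z-T\bullet Z=1,\qquad
  x^TSx-T\bullet\Diag(x)\geq v(S,T).
\end{equation}
The equality holds because $Z$ has trace one and vanishes on the edges, so
that $Q\bullet Z=1$. The inequality holds because $T\bullet\Diag(x)$ is a
convex combination of the numbers $T_{ii}$.

\begin{theorem}[Ao and Xia]\label{thm:dominance}
Every graph $G$ on $n\geq1$ vertices satisfies
$\vDC(G)\leq1/\vartheta(G)$.
\end{theorem}

\begin{proof}
Let $u$ be a unit eigenvector of $B$ for the eigenvalue $\vartheta$. All
eigenvalues of $B$ lie in $[0,\vartheta]$, so
$\vartheta uu^T\preceq B\preceq\vartheta I$. Multiplying by $\Diag(u)$ on
both sides gives $\vartheta xx^T\preceq Z\preceq\vartheta\Diag(x)$. By
\eqref{eq:facts}, every D.C. decomposition satisfies
\[
  1=S\bullet Z-T\bullet Z
  \geq\vartheta\bigl(x^TSx-T\bullet\Diag(x)\bigr)
  \geq\vartheta\,v(S,T).\qedhere
\]
\end{proof}

Here $Z\preceq\vartheta\Diag(x)$ is the slack inequality of
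\cite[Eq.~(8)]{AX}, and the last display amounts to weak duality for the
program of~\cite{AB}. The new step is to run this computation on each
leading submatrix of $B$, using interlacing to sharpen the upper bound on
$Z$. What follows does not depend on Theorem~\ref{thm:dominance}, and
proves it again.

\begin{lemma}\label{lem:series}
The number $\rho=1-\alpha\,\vDC(G)$ is nonnegative, and
\[
  \vartheta\leq\alpha\,(1+\rho+\cdots+\rho^{n-1}).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:dc}, $\rho\geq0$. Let $B_k$ be the leading $k\times k$
submatrix of $B$, and put $\lambda_k=\lambda_{\max}(B_k)$ and
$\lambda_0=0$. Since $\lambda_n=\vartheta$, it suffices to show that
\begin{equation}\label{eq:recursion}
  \lambda_k\leq\alpha+\rho\lambda_{k-1}\qquad(1\leq k\leq n).
\end{equation}

Fix $k$, set $\delta=\lambda_k-\lambda_{k-1}$, and let $w\in\R^k$ be a unit
eigenvector of $B_k$ for $\lambda_k$. By interlacing and $B_k\succeq0$, we
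have $\delta\geq0$, and the other $k-1$ eigenvalues of $B_k$ lie in
$[0,\lambda_{k-1}]$; for $k=1$ this is trivial. Hence
\[
  \lambda_k ww^T\preceq B_k\preceq\lambda_{k-1}I+\delta\,ww^T.
\]
Multiply by $\Diag(w)$ on both sides and pad with zeros. With
$u=(w_1,\ldots,w_k,0,\ldots,0)^T$ in \eqref{eq:xZ}, the result is
\[
  \lambda_k xx^T\preceq Z\preceq\lambda_{k-1}\Diag(x)+\delta\,xx^T.
\]
For every D.C. decomposition, \eqref{eq:facts} and \eqref{eq:ms} now give
\begin{align*}
  1=S\bullet Z-T\bullet Z
  &\geq\lambda_k\,x^TSx-\lambda_{k-1}\,T\bullet\Diag(x)-\delta\,x^TTx\\
  &=\lambda_{k-1}\bigl(x^TSx-T\bullet\Diag(x)\bigr)+\delta\,x^TQx\\
  &\geq\lambda_{k-1}\,v(S,T)+\delta/\alpha.
\end{align*}
Taking the supremum over decompositions and multiplying by $\alpha$, we get
$\alpha\geq(1-\rho)\lambda_{k-1}+\delta=\lambda_k-\rho\lambda_{k-1}$, which
is \eqref{eq:recursion}.
\end{proof}

\begin{theorem}\label{thm:strict}
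Every graph $G$ on $n\geq1$ vertices satisfies
\[
  \vDC(G)\leq\frac1{\vartheta(G)}
  -\frac1{\vartheta(G)}\Bigl(1-\frac{\alpha(G)}{\vartheta(G)}\Bigr)^{n}.
\]
In particular, $\vDC(G)<1/\vartheta(G)$ whenever $\vartheta(G)>\alpha(G)$.
\end{theorem}

\begin{proof}
The right-hand side is positive because $1\leq\alpha\leq\vartheta$, so we
may assume $\vDC(G)>0$. Multiplying the inequality of
Lemma~\ref{lem:series} by $\vDC(G)$ gives
\begin{equation}\label{eq:gap}
  \vartheta\,\vDC(G)\leq(1-\rho)(1+\rho+\cdots+\rho^{n-1})=1-\rho^n.
\end{equation}
Thus $\vDC(G)\leq1/\vartheta$, and so $\rho\geq1-\alpha/\vartheta\geq0$.
Substituting this bound into \eqref{eq:gap} finishes the proof.
\end{proof}

\begin{corollary}[Ao and Xia]
A graph $G$ on $n\geq1$ vertices satisfies $\vDC(G)=1/\vartheta(G)$ if and
only if it satisfies $\vDC(G)=1/\alpha(G)$.
\end{corollary}

\begin{proof}
The second equation says that $\rho=0$, which follows from the first by
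\eqref{eq:gap}. Conversely, if $\rho=0$, then Lemma~\ref{lem:series} gives
$\vartheta\leq\alpha$, so $\vartheta=\alpha$.
\end{proof}

\section{Conclusions}\label{sec:con}

The dominance theorem of Ao and Xia, its strict form and its equality case
all follow from the recursion \eqref{eq:recursion}. The recursion also
bounds $1/\vartheta(G)-\vDC(G)$ from below in terms of $n$, $\alpha(G)$ and
$\vartheta(G)$ alone. For a fixed ratio $\vartheta(G)/\alpha(G)>1$ this
estimate decays exponentially in $n$, and we do not claim that it is sharp.
It would be interesting to know whether the dependence on $n$ can be
removed.

\begin{thebibliography}{9}

\bibitem{AB}
Anstreicher, K.M., Burer, S.: D.C. versus copositive bounds for standard
QP. J. Global Optim. \textbf{33}(2), 299--312 (2005)

\bibitem{AX}
Ao, Y., Xia, Y.: The optimal D.C. bound is dominated by the reciprocal of
the Lov\'asz theta number. arXiv:2611.29895 (2026)

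\bibitem{BLS}
Balla, I., Letzter, S., Sudakov, B.: Orthonormal representations of
$H$-free graphs. arXiv:1905.01539 (2019)

\bibitem{Bom}
Bomze, I.M.: Branch-and-bound approaches to standard quadratic optimization
problems. J. Global Optim. \textbf{22}, 17--37 (2002)

\bibitem{HJ}
Horn, R.A., Johnson, C.R.: Matrix Analysis, 2nd edn. Cambridge University
Press, Cambridge (2013)

\bibitem{Lov}
Lov\'asz, L.: On the Shannon capacity of a graph. IEEE Trans. Inf. Theory
\textbf{25}(1), 1--7 (1979)

\bibitem{MS}
Motzkin, T.S., Straus, E.G.: Maxima for graphs and a new proof of a theorem
of Tur\'an. Can. J. Math. \textbf{17}, 533--540 (1965)

\bibitem{Nik}
Nikiforov, V.: Some inequalities for the largest eigenvalue of a graph.
Combin. Probab. Comput. \textbf{11}(2), 179--189 (2002)

\bibitem{Wilf}
Wilf, H.S.: Spectral bounds for the clique and independence numbers of
graphs. J. Combin. Theory Ser. B \textbf{40}(1), 113--117 (1986)

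\end{thebibliography}

\end{document}
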